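\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dtrig}{D^{\mathrm{trig}}}
\newcommand{\kloc}{\kappa_{\mathrm{loc}}}
\newcommand{\tS}{\tilde S}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{A Sharp Threshold for Combinatorial Semi-Bandits\\
with Independent, Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider combinatorial semi-bandits with probabilistically triggered arms whose outcomes are independent Bernoulli variables. The distribution-dependent regret bound of Wang and Chen contains a factor $K$, the number of arms that one action can trigger. Without probabilistic triggering, independence is known to reduce this factor to a logarithm. We determine the best possible factor with triggering, in the limit of small gaps. It is governed by $\delta=1-p^*$, where $p^*$ is the least positive triggering probability. If the triggering of an action depends only on arms that it can trigger, there is a sharp threshold at
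\[
\delta_K=\sqrt{8/(\pi K)} .
\]
The factor is $O(\eps^{-2})$ for $\delta\le(1-\eps)\delta_K$ and $\Theta(\delta K)$ for $\delta\ge\delta_K+10/K$, so it jumps from a constant to order $\sqrt K$. For unrestricted triggering it is $\Theta(1+\delta K)$. In particular, the factor $K$ is necessary even for independent arms with $p^*\ge0.99$.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a player repeatedly chooses among $m$ arms with unknown means. The player's regret is the expected reward lost by not knowing these means. In a combinatorial semi-bandit, an action involves up to $K$ arms, and their outcomes are revealed. The number $K$ is called the batch size. In the model with probabilistically triggered arms (CMAB-T), the revealed set is itself random~\cite{CWYW16}.

Wang and Chen~\cite{WC17} gave CMAB-T its general form. The triggered set may depend arbitrarily on the outcomes, provided that the observations of each arm remain unbiased. Under their triggering probability modulated (TPM) smoothness condition with constant $B$, the CUCB algorithm has regret at most
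\begin{equation}\label{eq:wc}
576\,K\sum_{i\in[m]}\frac{B^2\ln T}{\Delta^i_{\min}}+O(1).
\end{equation}
Here $\Delta^i_{\min}$ is the least gap of a suboptimal action that can trigger arm $i$, and the last term does not depend on the horizon $T$. This bound does not involve $p^*$, the least positive triggering probability.

The instance showing that the factor $K$ in \eqref{eq:wc} is needed has perfectly correlated arms~\cite{KWAS15}. The applications that motivate CMAB-T have independent arms. Without probabilistic triggering, independence reduces the factor to a polylogarithm of $K$~\cite{DP16}, and the same reduction has been listed for CMAB-T~\cite[Table~1]{Liu22}.

In this paper, we determine how far \eqref{eq:wc} can be improved for independent Bernoulli arms. The answer depends on $1-p^*$, and it has a sharp threshold. Suppose that the triggering of an action ignores the arms that it cannot trigger. If $1-p^*$ is below $\sqrt{8/(\pi K)}$ by a fixed proportion, then $K$ can be replaced by a constant. Slightly above this value, every algorithm needs a factor of order $\sqrt K$. From there the factor grows as $(1-p^*)K$. Without the restriction on triggering, the threshold disappears and the factor is $\Theta(1+(1-p^*)K)$.

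The threshold has a simple source. A sum of $K$ independent signs has size about $\sqrt K$, so hiding that many arms can conceal its sign. Hiding them biases the observations. The bias can be repaired in rare rounds, which leak little information, and the repair doubles the expected number of hidden arms. Our main technical result is that no unbiased rule does better, whatever the means of the arms and whatever the direction in which the player must learn them. The main text gives the statements and ideas. Complete proofs are in the supplementary material.

\paragraph{Related Work.}
For linear rewards and arbitrarily dependent arms, Kveton et al.~\cite{KWAS15} show that the factor is $\Theta(K)$. For independent arms, Combes et al.~\cite{Combes15} obtain $O(\sqrt K)$, Degenne and Perchet~\cite{DP16} obtain $O(\log^2K)$, and Liu et al.~\cite{Liu22} obtain $O(\log K)$. Perrault et al.~\cite{Perrault20} use the confidence ellipsoids of \cite{DP16} for influence maximization. Another line of work reduces the factor through variance-weighted smoothness conditions~\cite{MM19,Liu22}. Section~\ref{sec:compare} compares our results with the closest of these.

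The scale $\sqrt K$ is familiar from collective coin flipping, where hiding about $\sqrt K$ inputs can control a one-round game~\cite{BB98}. Mean estimation with adversarial or nonrandom missing entries is studied in \cite{LPRT21,Ma24}. There the missing entries can bias the estimates. Here the mechanism is known and unbiased, and the question is how much information it destroys.

\section{General Framework}

We use the framework of \cite{WC17}, with a finite action set $\cS$ and independent Bernoulli arms. An \emph{environment} is a mean vector $\mu\in(0,1)^m$. In each round the player chooses $S\in\cS$, and a fresh outcome $X\in\{0,1\}^m$ is drawn. A set $\tau\subseteq[m]$ is then drawn from a distribution $\Dtrig(S,X)$. The player observes the \emph{feedback} $F=(\tau,(X_i)_{i\in\tau})$ and earns a nonnegative reward $R(S,X,\tau)$, with expectation $r_S(\mu)$. The \emph{instance} $(\cS,\Dtrig,R)$ and the horizon $T$ are known, and $\mu$ is not.

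As in \cite{WC17}, triggering is always assumed to be \emph{unbiased}: in every environment and for every action,
\begin{equation}\label{eq:unbiased}
\E\big[(X_i-\mu_i)\,\I\{i\in\tau\}\big]=0\qquad\text{for all }i\in[m].
\end{equation}

Let $p_i^{\mu,S}=\Pr\{i\in\tau\}$ and $\tS=\{i:p_i^{\mu,S}>0\}$. Every outcome has positive probability, so $\tS$ does not depend on $\mu$. We assume $1\le|\tS|\le K$ for all $S$, and write
\[
p^*(\mu)=\min_{S\in\cS,\ i\in\tS}p_i^{\mu,S}.
\]

\begin{definition}[Gap and Regret]
The gap of $S$ is $\Delta_S=\max_{S'}r_{S'}(\mu)-r_S(\mu)$. We put $\Delta_{\max}=\max_S\Delta_S$ and $\Delta^i_{\min}=\min\{\Delta_S:i\in\tS,\ \Delta_S>0\}$, with $\min\emptyset=+\infty$. An algorithm that plays $S_1,\dots,S_T$ has regret $\Reg_\mu(T)=\E\sum_{t\le T}\Delta_{S_t}$.
\end{definition}

\subsection{Examples of Unbiased Triggering}

In influence maximization and in cascading bandits, arms are revealed one at a time, and the choice of the next arm depends only on what has been revealed. Such \emph{sequential} triggering is unbiased.

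The framework also allows a reporter who sees all the outcomes before deciding what to show. For instance, the reporter may pick a uniformly random arm among $K$, and show a random set of $K/4$ arms with the same outcome. Whenever both values occur at least $K/4$ times, this shows every arm with probability exactly $1/4$. Yet the displayed arms look perfectly correlated.

\section{The Batch-Size Factor and Its Threshold}

The first two conditions are those of \cite{WC17}.

\begin{condition}[Monotonicity]\label{c:mono}
If $\mu\le\nu$ coordinatewise, then $r_S(\mu)\le r_S(\nu)$ for all $S$.
\end{condition}

\begin{condition}[1-Norm TPM Bounded Smoothness]\label{c:tpm}
For all $S$, $\mu$ and $\nu$, we have $|r_S(\mu)-r_S(\nu)|\le B\sum_i p_i^{\mu,S}|\mu_i-\nu_i|$.
\end{condition}

The third excludes triggering that is steered by arms which the action can never reveal. All sequential triggering satisfies it.

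\begin{condition}[Local Triggering]\label{c:loc}
For every $S$, the distribution $\Dtrig(S,x)$ depends on $x$ only through $(x_i)_{i\in\tS}$.
\end{condition}

We ask for the best number that can replace $576K$ in \eqref{eq:wc}.

\begin{definition}[Batch-Size Factor]\label{d:kappa}
For $\delta\in[0,1]$, let $\kappa(K,\delta)$ be the infimum of the numbers $\kappa$ with the following property. For every instance with batch size at most $K$ that satisfies Conditions~\ref{c:mono} and~\ref{c:tpm}, there are an algorithm and a number $C_0$ such that
\begin{equation}\label{eq:def}
\limsup_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\le\kappa\sum_{i\in[m]}\frac{B^2}{\Delta^i_{\min}}+C_0
\qquad\text{for all $\mu$ with }p^*(\mu)\ge1-\delta .
\end{equation}
Define $\kloc(K,\delta)$ in the same way over the instances that also satisfy Condition~\ref{c:loc}.
\end{definition}

The number $C_0$ may depend on the instance but not on $\mu$. Thus $\kappa$ is the coefficient of the term that grows as the gaps shrink. By \eqref{eq:wc}, $\kloc\le\kappa\le576K$. From now on $c$ and $C$ are positive absolute constants, and
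\[
\delta_K=\sqrt{\frac{8}{\pi K}}\, .
\]

\begin{theorem}[Local triggering]\label{t:local}
Let $K\ge1$, $\delta\in[0,1]$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(1)] If $\delta\le(1-\eps)\delta_K$, then $c\le\kloc(K,\delta)\le C\eps^{-2}$.
\item[(2)] If $\delta\ge\delta_K+10/K$, then $c\,\delta K\le\kloc(K,\delta)\le C\,\delta K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[General triggering]\label{t:general}
For all $K\ge1$ and $\delta\in[0,1]$,
\[
c\,(1+\delta K)\le\kappa(K,\delta)\le C\,(1+\delta K).
\]
\end{theorem}

To see the jump, fix $\lambda$ and let $K\to\infty$. Then $\kloc(K,\lambda/\sqrt K)$ stays bounded if $\lambda<\sqrt{8/\pi}\approx1.596$, and it is $\Theta(\sqrt K)$ if $\lambda>\sqrt{8/\pi}$. Below the threshold, dropping Condition~\ref{c:loc} costs a factor of up to order $\sqrt K$. Above it, the condition changes only the constants.

\section{Elimination Algorithm and Regret Bound}

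Empirical means do not suffice for Theorem~\ref{t:local}(1), since rare rounds with many hidden arms can inflate the variance of their sum. Our algorithm uses the likelihood of the whole feedback. Let $P^S_\mu$ be the law of $F$ under action $S$ in environment $\mu$. The Hellinger distance $H_S$ is given by
\[
H_S(\mu,\nu)^2=\sum_f\Big(\sqrt{P^S_\mu(f)}-\sqrt{P^S_\nu(f)}\Big)^2 .
\]
Algorithm~\ref{alg} combines standard tools: phased elimination~\cite[Chapter~22]{LS20}, maximum likelihood estimation in Hellinger distance~\cite{WS95}, and the following form of the Kiefer--Wolfowitz design~\cite{KW60}.

\begin{lemma}\label{l:design}
For every nonempty $\cA\subseteq\cS$ there are weights $w_S\ge0$, $S\in\cA$, at most $m$ of them positive, with the following property. Put $w(i)=\sum_{S\in\cA:\,i\in\tS}w_S$. Then $\sum_{i\in\tS}1/w(i)\le1$ for every $S\in\cA$, and $\sum_{S\in\cA'}w_S\le|\bigcup_{S\in\cA'}\tS|$ for every $\cA'\subseteq\cA$.
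\end{lemma}

\begin{algorithm}[t]
\caption{Elimination by maximum likelihood.}\label{alg}
\begin{algorithmic}[1]
\STATE $\cA_0\leftarrow\cS$
\FOR{$\ell=0,1,2,\dots$, stopping after $T$ rounds in total}
\STATE Let $w$ be the weights of Lemma~\ref{l:design} for $\cA_\ell$
\STATE Let $\beta_\ell$ be the least positive integer with $\beta_\ell\ge2\ln(2T^2\Gamma_\ell^m)$, where $\Gamma_\ell=18\cdot2^\ell m^2K^4\beta_\ell$
\STATE Play each $S$ with $w_S>0$ for $n_S=\lceil4\beta_\ell(2^\ell w_S+K^4)\rceil$ rounds
\STATE Let $\hat\mu$ maximize the likelihood of this phase's feedback over $\{1/\Gamma_\ell,2/\Gamma_\ell,\dots,1-1/\Gamma_\ell\}^m$
\STATE $\cC_\ell\leftarrow\{\nu\in(0,1)^m:\sum_{S:w_S>0}n_SH_S(\hat\mu,\nu)^2\le\beta_\ell\}$
\STATE $\cA_{\ell+1}\leftarrow\bigcup_{\nu\in\cC_\ell}\arg\max_{S\in\cA_\ell}r_S(\nu)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
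Suppose Condition~\ref{c:tpm} holds and $p^*(\mu)\ge1-\delta\ge1/2$. Then Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\le512\,\kappa_0\sum_{i\in[m]}\frac{B^2}{\Delta^i_{\min}}+160\,mK^4\big(\Delta_{\max}+B\sqrt{\kappa_0}\big)
\]
in each of the following cases:
\begin{enumerate}
\item[(1)] $\kappa_0=160(1+\delta K)$;
\item[(2)] $\kappa_0=900\,\eps^{-2}$, provided that Condition~\ref{c:loc} holds, $\eps>0$, and $\delta/\delta_K+41\sqrt\delta\le1-\eps/2$.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $\delta$, $\eps$ or $B$. The result is statistical: the algorithm is not computationally efficient, and we have not optimized the gap-free term.

\subsection{Main Ideas in the Regret Analysis}

The task is to show that moving the means of $\tS$ by a vector $a$ changes the law of the feedback by an amount of order $\|a\|_2$. The score of this move is
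\begin{equation}\label{eq:score}
Y=\sum_{i\in\tS}Y_i,\qquad Y_i=\frac{a_i(X_i-\mu_i)}{\mu_i(1-\mu_i)} .
\end{equation}
To first order, the law of $X$ moves by $\E|Y|$ in $\ell_1$ distance, and the law of $F$ moves by $\E|\E[Y\mid F]|$. The next lemma compares the two. It is the source of the constant $\sqrt{8/\pi}$.

\begin{lemma}[Cost of hiding a score]\label{l:key}
Fix an action $S$ and an environment with $p^*(\mu)\ge1-\delta$. For every $a\in\mathbb R^{\tS}$, we have $\E|Y|\ge\frac23\|a\|_2$ and
\[
\E\big|\E[Y\mid F]\big|\ \ge\ \Big(1-\frac{\delta}{\delta_K}-41\sqrt\delta\Big)\,\E|Y| .
\]
\end{lemma}

The proof is a charging argument. Conditioning on $F$ loses $\ell_1$ norm only when outcomes with opposite signs of $Y$ produce the same feedback. Such outcomes must differ on hidden arms. We charge each outcome for its hidden arms that agree with the sign of $Y$, with weights chosen so that the charges pay for all the cancellation. Unbiasedness forces an arm to be hidden equally often under both of its values, while only one value is charged. This saves a factor of two in the expected charge. A normal approximation then gives the exact constant. Arms on which $Y_i$ can make a large jump are treated separately, which makes the lemma uniform over $\mu\in(0,1)^m$.

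The regret analysis uses the following consequence. Its first case comes from a second-moment argument.

\begin{lemma}\label{l:hell}
In either case of Theorem~\ref{t:upper}, every $S$ and $\nu$ with $H_S(\mu,\nu)\le K^{-2}$ satisfy
\[
\sum_{i\in\tS}(\nu_i-\mu_i)^2\le\kappa_0\,H_S(\mu,\nu)^2 .
\]
\end{lemma}

\subsection{Discussions and Comparisons}\label{sec:compare}

\paragraph{Comparison with \cite{WC17}.}
For every fixed $\delta>0$, Theorem~\ref{t:local} shows that the factor $K$ in \eqref{eq:wc} is optimal for independent Bernoulli arms, even with local triggering. The factor can be reduced to $o(K)$ exactly when $\delta\to0$. So $p^*$ still determines the optimal regret under the TPM condition, through its distance from $1$.

\paragraph{Comparison with \cite{Perrault20,Liu22} on independent arms.}
Table~1 of \cite{Liu22} treats an influence maximization algorithm of \cite{Perrault20} as a general CMAB-T algorithm. It lists the factors $O(\log^2K)$ and $O(\log K)$ under independence and 1-norm TPM smoothness. Our lower bound shows that these entries need a further assumption on triggering. Influence maximization has sequential triggering, so our examples do not affect that application. Nor do they contradict the variance-based bounds that are the main results of \cite{Liu22}.

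\paragraph{Comparison with \cite{DP16} on correlated arms.}
For Gaussian arms with pairwise correlation $\gamma$ and no probabilistic triggering, Degenne and Perchet prove a lower bound with a factor of order $1+\gamma K$. By Theorem~\ref{t:general}, hiding independent arms with probability $\delta$ can cost as much as a correlation of $\delta$. For local triggering this correspondence holds above $\delta_K$ and fails below it.

\section{Lower Bounds for Independent Arms}\label{sec:lower}

As in \cite{KWAS15}, our instances have $N\ge2$ actions on disjoint blocks of arms. Let $K\ge16$ and $n=4\lfloor K/4\rfloor$. A block has $n$ triggerable arms, written as signs $\xi_i=2X_i-1$, and $Z=\sum_{i=1}^n\xi_i$. The reward of its action is
\begin{equation}\label{eq:reward}
R=\frac n2+\frac12\sum_{i\in\tau}\xi_i .
\end{equation}
A triggered arm thus pays its outcome, and a hidden arm pays $1/2$. The reward is a function of the feedback, so observing it does not help the player.

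We use four ways of choosing $\tau$. \textsc{All} triggers the $n$ arms, and \textsc{None} triggers no arm. \textsc{Show}$(\pm,k)$ triggers $k$ uniformly chosen arms of the given sign. \textsc{Balance} hides $|Z|$ uniformly chosen arms of the majority sign and triggers the rest. From these we form three rules.

\begin{itemize}
\item \textsc{Plain}: use \textsc{All} with probability $1/4$, and \textsc{None} otherwise.
\item \textsc{Decoy}: if $|Z|\le n/2$, use \textsc{Show}$(\pm,n/4)$ with respective probabilities $(n\pm Z)/(2n)$. Otherwise use \textsc{Plain}.
\item \textsc{Mask}$_k$, for $k\in\{n/4,n/2\}$: with $z=|Z|$, use \textsc{Balance} with probability $\phi(z+1)$, use \textsc{Show}$(\operatorname{sign}Z,k)$ with probability $\rho(z)$, and use \textsc{None} otherwise.
\end{itemize}
Here $\rho(0)=0$ and
\begin{equation}\label{eq:mask}
\phi(u)=\frac{k}{k+u+3},\qquad
\rho(z)=\frac{z+g(z)}{k+z+4}\quad(z\ge2),\qquad
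g(z)=\frac{n+z}{k+z+2}.
\end{equation}
Since $g\le4$, we have $\phi(z+1)+\rho(z)\le1$, so the rule is well defined. We use three kinds of block.

\begin{enumerate}
\item[(A)] Use \textsc{Mask}$_{n/2}$.
\item[(B)] Use \textsc{Decoy} with probability $\delta/2$, and \textsc{Mask}$_{n/4}$ otherwise.
\item[(C)] Add one arm $\xi_0$ that is never triggered. Use \textsc{All} with probability $1-\delta$. Otherwise use \textsc{Decoy} or \textsc{Plain}, with respective probabilities $(1\pm\xi_0Z/n)/2$.
\end{enumerate}

Block (A) attains the threshold. When all means are $1/2$, it almost always uses \textsc{Balance}, which hides about $\E|Z|\approx\sqrt{2n/\pi}$ arms and conceals the sign of $Z$. In a fraction $\Theta(n^{-1/2})$ of the rounds it shows only majority arms, which removes the bias. These rounds hide another $\sqrt{2n/\pi}$ arms in expectation, to leading order. Each arm is therefore hidden with probability about $2\sqrt{2n/\pi}/n=\delta_n$. Only the rare rounds are informative, and the Fisher information falls from $n$ to $O(\sqrt n)$.

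Block (B) conceals the informative rounds among decoys. In block (C), a change in the mean of $\xi_0$ offsets a change in the other means whenever the whole block is revealed and $|Z|\le n/2$.

Call an algorithm \emph{$\delta$-consistent} if its regret is $T^{o(1)}$ in every environment with $p^*\ge1-\delta$.

\begin{theorem}\label{t:lower}
Let $K\ge16$, $N\ge2$ and $0<\delta\le1$. There is an instance with $N$ actions and batch size at most $K$, satisfying Conditions~\ref{c:mono} and~\ref{c:tpm} with $B=21$, for which the following holds. For every sufficiently small $\Delta>0$, there is an environment with $p^*(\mu)\ge1-\delta$ in which $N-1$ actions have gap $\Delta$ and every $\delta$-consistent algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\ge c\,\delta K\sum_{i\in[m]}\frac{B^2}{\Delta^i_{\min}} .
\]
If $\delta\ge\delta_K+10/K$, the instance can be chosen to satisfy Condition~\ref{c:loc}, and every $\Delta\le1/224$ is small enough.
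\end{theorem}

\section{Conclusion and Future Work}

We have found the optimal batch-size factor for CMAB-T with independent Bernoulli arms. For local triggering, independence removes the factor until the probability of missing an arm reaches $\sqrt{8/(\pi K)}$, where a factor of order $\sqrt K$ appears.

Several questions remain. We do not know the exact growth of $\kloc$ as $\delta$ approaches $\delta_K$ from below, and $\eps^{-2}$ is only an upper bound. It would also be useful to reduce the gap-free term in Theorem~\ref{t:upper}, to attain the same bounds efficiently with an approximation oracle, and to locate the threshold for other families of outcome distributions.

\appendix
\section*{Supplementary Materials}

\section{Basic Facts}

\begin{fact}\label{f:sum}
Let $Y=\sum_iY_i$ be a finite sum of independent, bounded, mean-zero variables, with total variance $\sigma^2>0$.
\begin{enumerate}
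\item[(a)] $\E|\sum_{i\in A}Y_i|\le\E|Y|$ for every set $A$ of indices.
\item[(b)] $\E(\sum_iY_i^2)^{1/2}\le3\,\E|Y|$.
\item[(c)] $\E|Y|\ge\sqrt{2/\pi}\,\sigma-3\sigma^{-2}\sum_i\E|Y_i|^3$.
\end{enumerate}
\end{fact}

Part (a) is Jensen's inequality. It gives $\E|\sum_i\pm Y_i|\le2\E|Y|$ for every choice of signs. Averaging over the signs and using Khintchine's inequality with constant $\sqrt2$~\cite{Sz76} gives (b). Part (c) is the case $\psi(x)=|x|$ of the normal approximation bound $|\E\psi(Y/\sigma)-\E\psi(\mathcal N(0,1))|\le3\sigma^{-3}\sum_i\E|Y_i|^3$ for $1$-Lipschitz $\psi$~\cite[Chapter~3]{CGS11}.

\begin{fact}[{\cite[Theorem~14.2 and Lemma~15.1]{LS20}}]\label{f:bh}
Suppose $\mu$ and $\nu$ give the same feedback law for every action except $S$. Let $T_S$ be the number of times an algorithm plays $S$ in $T$ rounds. For every event $\mathcal E$ determined by the history,
\[
\Pr\nolimits_\mu(\mathcal E)+\Pr\nolimits_\nu(\mathcal E^c)\ge\tfrac12\exp\big(-\E_\mu[T_S]\,\KL(P^S_\mu\|P^S_\nu)\big).
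\]
\end{fact}

\begin{lemma}\label{l:point}
Fix an action, and let $q_i(x)=\Pr\{i\notin\tau\mid X=x\}$. Then \eqref{eq:unbiased} holds in every environment if and only if, for each $i$, the function $q_i$ does not depend on $x_i$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:unbiased} equals $\mu_i(1-\mu_i)\,\E[q_i(0,X_{-i})-q_i(1,X_{-i})]$. The expectation is a multilinear polynomial in $\mu_{-i}$. It vanishes on the open cube if and only if it vanishes at every vertex.
\end{proof}

\section{Main Regret Analysis (Proofs Related to Theorem~\ref{t:upper})}

\subsection{Proof of Lemma~\ref{l:key}}

We may assume $a\ne0$. All sums below run over the arms of $\tS$ with $a_i\ne0$. Let $\pi_i=\Pr\{Y_i>0\}$, which is $\mu_i$ or $1-\mu_i$. The variable $Y_i$ takes the two values $|a_i|/\pi_i$ and $-|a_i|/(1-\pi_i)$, so $\E|Y_i|=2|a_i|$. The distance between the two values and the standard deviation of $Y_i$ are
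\[
d_i=\frac{|a_i|}{\pi_i(1-\pi_i)},\qquad \sigma_i=\frac{|a_i|}{\sqrt{\pi_i(1-\pi_i)}} .
\]
Put $M=\E|Y|$. Fact~\ref{f:sum}(b) and Jensen's inequality give $3M\ge(\sum_i(\E|Y_i|)^2)^{1/2}=2\|a\|_2$. This is the first claim.

If $\delta=0$, then $F$ determines $Y$ and the second claim holds. It is trivial if $\delta>\delta_K$ or $41\sqrt\delta>1$, so we exclude these cases. Set
\[
b=4\sqrt\delta\,M\in(0,M].
\]
Call arm $i$ \emph{light} if $d_i\le b$, and \emph{heavy} otherwise.

\paragraph{Step 1: hidden heavy arms contribute little.}
Let $s=\sum_{i\text{ heavy}}|a_i|$. For a heavy arm, fix a value of $Y_i$ of largest magnitude, and let $\chi_i$ indicate that $Y_i$ takes it. That magnitude exceeds $b/2$, and $\E[\chi_i|Y_i|]=|a_i|$. Hence $\E\chi_i\le2|a_i|/b$.

Let $V=\sum_{i\text{ heavy}}\chi_i$. By independence, $\E[V\mid\chi_i=1]\le1+2s/b$. When $V\ge1$, Cauchy--Schwarz gives $(\sum_iY_i^2)^{1/2}\ge V^{-1/2}\sum_{i\text{ heavy}}\chi_i|Y_i|$. By Fact~\ref{f:sum}(b) and Jensen's inequality,
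\[
3M\ge\sum_{i\text{ heavy}}|a_i|\,\E[V^{-1/2}\mid\chi_i=1]\ge\frac{s}{\sqrt{1+2s/b}} .
\]
Thus $s^2\le9M^2+18M^2s/b$, which implies $s\le3M+18M^2/b\le21M^2/b$.

Let $U=\sum_{i\text{ heavy},\,i\notin\tau}|Y_i|$. By Lemma~\ref{l:point}, $q_i(X)$ is independent of $Y_i$, and its mean is at most $\delta$. Therefore
\begin{equation}\label{eq:U}
2\,\E U\le4\delta s\le21\sqrt\delta\,M .
\end{equation}

\paragraph{Step 2: the expected charge.}
Define the charge of $(X,\tau)$ by
\[
\Phi=\sum_{i\text{ light},\ i\notin\tau}\left(\frac{\sigma_i}{2\pi_i}\,\I\{Y_i>0,\ Y>b\}+\frac{\sigma_i}{2(1-\pi_i)}\,\I\{Y_i<0,\ Y<-b\}\right).
\]
Fix a light arm $i$ and condition on $X_{-i}$. The two possible values of $Y$ differ by $d_i\le b$. So at most one of the two indicators for arm $i$ can ever equal one. By Lemma~\ref{l:point}, the arm is hidden with the same probability $q_i$ under both of its values. Its conditional expected charge is therefore at most $q_i\sigma_i/2$.

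With $\sigma^2=\sum_{i\text{ light}}\sigma_i^2$, it follows that
\[
\E\Phi\le\frac\delta2\sum_{i\text{ light}}\sigma_i\le\frac{\delta\sqrt K}{2}\,\sigma=\frac{\delta}{\delta_K}\sqrt{\frac2\pi}\,\sigma .
\]
Light arms satisfy $\E|Y_i|^3\le b\sigma_i^2$. Applying Fact~\ref{f:sum}(c) to their sum, and then Fact~\ref{f:sum}(a), gives $\sqrt{2/\pi}\,\sigma\le M+3b$. This also holds when there is no light arm. Since $\delta\le\delta_K$,
\begin{equation}\label{eq:charge}
\E\Phi\le\frac{\delta}{\delta_K}M+3b .
\end{equation}

\paragraph{Step 3: the charge pays for cancellation.}
Let $W=\max\{|Y|-U-b,0\}$. Fix a feedback value $f$ of positive probability, which also fixes $\tau$. Consider two outcomes $x,x'$ that can produce $f$, and mark quantities at $x'$ with a prime. Suppose $Y>0>Y'$ and $W,W'>0$. Then $Y>b$ and $Y'<-b$.

Let $A$ be the set of light arms $i\notin\tau$ with $Y_i>0>Y_i'$. The two outcomes agree on $\tau$, so $Y-Y'\le\sum_{i\in A}d_i+U+U'$. Every arm of $A$ is charged at both outcomes. By Cauchy--Schwarz,
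\[
2\sqrt{WW'}\le W+W'\le\sum_{i\in A}d_i
=2\sum_{i\in A}\sqrt{\frac{\sigma_i}{2\pi_i}\cdot\frac{\sigma_i}{2(1-\pi_i)}}
\le2\sqrt{\Phi\Phi'} .
\]
Thus $(\Phi/W)(\Phi'/W')\ge1$ for every such pair.

Let $\omega_\pm=\E[W\,\I\{\pm Y>0\}\mid F=f]$. If both are positive, let $t_\pm$ be the least value of $\Phi/W$ among the outcomes that can produce $f$ and have $W>0$ and $\pm Y>0$. We have shown that $t_+t_-\ge1$, so $t_++t_-\ge2$. Hence
\[
\E[\Phi\mid F=f]\ge t_+\omega_++t_-\omega_-\ge2\min\{\omega_+,\omega_-\}.
\]
The inequality between the outer terms also holds if one of $\omega_\pm$ is zero.

Write $Y^\pm$ for the positive and negative parts of $Y$. Then $\omega_\pm\ge\E[Y^\pm-U-b\mid F=f]$, and
\[
2\min\big\{\E[Y^+\mid F],\,\E[Y^-\mid F]\big\}=\E\big[|Y|\,\big|\,F\big]-\big|\E[Y\mid F]\big| .
\]
Averaging over $f$ and using \eqref{eq:U} and \eqref{eq:charge}, we obtain
\[
\E\big|\E[Y\mid F]\big|\ge M-\E\Phi-2\E U-2b\ge M-\frac{\delta}{\delta_K}M-21\sqrt\delta\,M-5b .
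\]
Since $5b=20\sqrt\delta\,M$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{l:hell}}

Write $P=P^S_\mu$, $Q=P^S_\nu$, $H=H_S(\mu,\nu)$ and $a=(\nu_i-\mu_i)_{i\in\tS}$. We may assume $a\neq0$. By Cauchy--Schwarz, $\|P-Q\|_1\le2H$.

The statistic $G_i=\I\{i\in\tau\}(\nu_i-X_i)$ is a function of $F$ with values in $[\nu_i-1,\nu_i]$. By \eqref{eq:unbiased}, $\E_\nu G_i=0$ and $\E_\mu G_i=p_i^{\mu,S}a_i$. Hence $|a_i|/2\le\frac12\|P-Q\|_1\le H$, that is,
\begin{equation}\label{eq:sup}
\|a\|_\infty\le2H .
\end{equation}

\paragraph{Case (1).}
Let $G=\sum_{i\in\tS}a_iG_i$. From the identity $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ we get
\begin{equation}\label{eq:second}
\tfrac12\|a\|_2^2\le\E_\mu G-\E_\nu G\le2H\,(\E_\mu G^2)^{1/2}+H^2\max|G| .
\end{equation}
We have $\max|G|\le\sqrt K\|a\|_2$. Next, write
\[
G=\sum_{i\in\tS}a_i(\nu_i-X_i)-\sum_{i\in\tS\setminus\tau}a_i(\nu_i-X_i).
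\]
Under $\mu$, the first sum has mean $\|a\|_2^2$ and variance at most $\|a\|_2^2/4$. The square of the second is at most $\|a\|_2^2\,|\tS\setminus\tau|$, whose mean is at most $\delta K\|a\|_2^2$. So
\[
(\E_\mu G^2)^{1/2}\le\|a\|_2\big(\|a\|_2+\tfrac12+\sqrt{\delta K}\big).
\]
Substitute this into \eqref{eq:second}, divide by $\|a\|_2/2$, and use $\|a\|_2\le2\sqrt KH$ from \eqref{eq:sup}. Since $H\le K^{-2}$,
\[
\|a\|_2\le(2+4\sqrt{\delta K})H+10\sqrt KH^2\le(12+4\sqrt{\delta K})H\le\sqrt{160(1+\delta K)}\,H .
\]

\paragraph{Case (2).}
For $t\in[0,1]$, let $\Pi_t$ be the product Bernoulli law on $\{0,1\}^{\tS}$ with means $\mu_i+ta_i$. Then $\Pi_0'=Y\,\Pi_0$, with $Y$ as in \eqref{eq:score}. Each factor of $\Pi_t$ is affine in $t$, has $\ell_1$ norm $1$, and has a derivative of $\ell_1$ norm $2|a_i|$. Hence $\|\Pi_t''\|_1\le4\|a\|_1^2$. By Taylor's formula and \eqref{eq:sup},
\[
\|\Pi_1-\Pi_0-Y\Pi_0\|_1\le2\|a\|_1^2\le8K^2H^2\le8H .
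\]
By Condition~\ref{c:loc}, a single Markov kernel maps $\Pi_0$ to $P$ and $\Pi_1$ to $Q$. This is the only use of locality. The kernel does not increase $\ell_1$ norms, and it maps $Y\Pi_0$ to the signed measure $f\mapsto P(f)\,\E_\mu[Y\mid F=f]$. Lemma~\ref{l:key} now gives
\[
\frac\eps2\cdot\frac23\|a\|_2\le\E_\mu\big|\E_\mu[Y\mid F]\big|\le\|Q-P\|_1+8H\le10H .
\]
Thus $\|a\|_2\le30H/\eps$. \qed

\subsection{Proof of Lemma~\ref{l:design}}

Let $J=\bigcup_{S\in\cA}\tS$, and minimize $\sum_Sw_S-\sum_{i\in J}\ln w(i)$ over $w\ge0$. The sublevel sets are compact, so a minimizer exists, and it has $w(i)>0$ for all $i\in J$. The optimality conditions say that $\sum_{i\in\tS}1/w(i)\le1$ for all $S\in\cA$, with equality when $w_S>0$.

By Carath\'eodory's theorem for cones, we can shrink the support to at most $m$ of these actions without changing any $w(i)$. Then, for $\cA'\subseteq\cA$,
\[
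\sum_{S\in\cA'}w_S=\sum_{S\in\cA'}\sum_{i\in\tS}\frac{w_S}{w(i)}\le\Big|\bigcup_{S\in\cA'}\tS\Big| ,
\]
because each arm contributes at most one to the double sum. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

\paragraph{The confidence sets.}
Condition on the history before phase $\ell$, and suppose that the phase fits within the horizon. By Lemma~\ref{l:design}, its length satisfies
\[
N_\ell\le4\beta_\ell2^\ell m+5\beta_\ell mK^4\le9\cdot2^\ell mK^4\beta_\ell=\Gamma_\ell/(2m).
\]
Let $L(\nu)$ be the likelihood of its feedback. Define a pseudometric by $d(\nu,\nu')^2=\sum_{S:w_S>0}n_SH_S(\nu,\nu')^2$.

The grid point $\mu_i'=\lceil(\Gamma_\ell-1)\mu_i\rceil/\Gamma_\ell$ satisfies $\mu_i'\ge(1-1/\Gamma_\ell)\mu_i$ and $1-\mu_i'\ge(1-1/\Gamma_\ell)(1-\mu_i)$. Hence $P^S_{\mu'}\ge(1-1/\Gamma_\ell)^mP^S_\mu$ pointwise, and
\[
L(\hat\mu)\ge L(\mu')\ge(1-1/\Gamma_\ell)^{mN_\ell}L(\mu)\ge L(\mu)/2 .
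\]
For each fixed $\nu$,
\[
\E_\mu\sqrt{L(\nu)/L(\mu)}=\prod_{S:w_S>0}\big(1-H_S(\mu,\nu)^2/2\big)^{n_S}\le e^{-d(\mu,\nu)^2/2}.
\]
Markov's inequality and a union bound over the grid give
\[
\Pr\{\mu\notin\cC_\ell\}\le\sqrt2\,\Gamma_\ell^m e^{-\beta_\ell/2}\le T^{-2}.
\]
There are at most $T$ phases. So with probability at least $1-1/T$, we have $\mu\in\cC_\ell$ in every completed phase. The complementary event adds at most $\Delta_{\max}$ to the regret, and we exclude it from now on.

\paragraph{The surviving actions.}
Optimal actions are never eliminated, since $\mu\in\cC_\ell$. Every $\nu\in\cC_\ell$ has $d(\mu,\nu)^2\le4\beta_\ell$, and therefore
\[
\sum_{S:w_S>0}(2^\ell w_S+K^4)\,H_S(\mu,\nu)^2\le1 .
\]
In particular, $H_S(\mu,\nu)\le K^{-2}$ whenever $w_S>0$. By Lemma~\ref{l:hell},
\[
\sum_iw(i)(\nu_i-\mu_i)^2=\sum_Sw_S\sum_{i\in\tS}(\nu_i-\mu_i)^2\le\kappa_02^{-\ell}.
\]
For every $S\in\cA_\ell$, Condition~\ref{c:tpm}, Cauchy--Schwarz and Lemma~\ref{l:design} yield
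\[
|r_S(\nu)-r_S(\mu)|\le B\sum_{i\in\tS}|\nu_i-\mu_i|\le B\sqrt{\kappa_02^{-\ell}} .
\]
Hence every action in $\cA_{\ell+1}$ has gap at most $e_\ell=2B\sqrt{\kappa_02^{-\ell}}$.

\paragraph{The regret.}
The number of phases that contain suboptimal actions is thus bounded independently of $T$. In all of them, $\beta_\ell\le\beta$ for some $\beta=(4+o(1))\ln T$.

Phase $0$ costs at most $9\beta mK^4\Delta_{\max}$. In phase $\ell+1$, Lemma~\ref{l:design} bounds the total weight of the suboptimal actions by $m_\ell=|\{i:\Delta^i_{\min}\le e_\ell\}|$. That phase costs at most
\[
e_\ell\big(4\beta2^{\ell+1}m_\ell+5\beta mK^4\big)=\frac{32\beta\kappa_0B^2m_\ell}{e_\ell}+5\beta mK^4e_\ell .
\]
The sequence $e_\ell$ is geometric with ratio $2^{-1/2}$. So $\sum_{\ell:e_\ell\ge\Delta}1/e_\ell\le4/\Delta$ for every $\Delta>0$, and $\sum_\ell e_\ell\le8B\sqrt{\kappa_0}$. The total cost is at most
\[
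128\,\beta\kappa_0\sum_i\frac{B^2}{\Delta^i_{\min}}+40\,\beta mK^4\big(\Delta_{\max}+B\sqrt{\kappa_0}\big),
\]
which proves the theorem. \qed

\section{Lower Bound Proofs (for Section~\ref{sec:lower})}

\subsection{From Fisher Information to Regret}

Consider a block with $n\ge1$ triggerable arms, possibly one arm $\xi_0$ that is never triggered, and reward \eqref{eq:reward}. Fix a direction $h$ with $h_1=\dots=h_n=1$ and, if $\xi_0$ is present, $h_0\ge1$. The block has \emph{parameter} $\theta$ when $\E\xi_i=\theta h_i$ for all its arms. Write $P_\theta$ and $\E_\theta$ for the corresponding feedback law and expectation. Define
\[
\theta_0=\frac1{2\|h\|_2^2},\qquad Y=\sum_ih_i\xi_i,\qquad \mathcal I=\E_0\big[(\E_0[Y\mid F])^2\big].
\]
The number $\mathcal I$ is the Fisher information of the feedback at $\theta=0$. We call the block \emph{$\delta$-admissible} if it has the following properties.
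\begin{enumerate}
\item[(i)] For $i\in[n]$, the probability $\Pr\{i\in\tau\mid\xi\}$ is at least $1/7$ and does not depend on $\xi_i$.
\item[(ii)] Changing one of $\xi_1,\dots,\xi_n$ from $-1$ to $1$ increases $\E[R\mid\xi]$ by an amount in $[0,3]$. Changing $\xi_0$ does not affect it.
\item[(iii)] For $0\le\theta\le\theta_0$, each arm in $[n]$ is hidden with probability at most $\delta$.
\end{enumerate}

\begin{lemma}\label{l:block}
The instance formed by $N\ge2$ disjoint copies of a $\delta$-admissible block is unbiased and satisfies Conditions~\ref{c:mono} and~\ref{c:tpm} with $B=21$. For every $0<\Delta\le n\theta_0/112$, it has an environment with $p^*\ge1-\delta$ and $N-1$ actions of gap $\Delta$, in which every $\delta$-consistent algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\ge\frac{c\,n}{\mathcal I+1}\sum_i\frac{B^2}{\Delta^i_{\min}} .
\]
\end{lemma}

\begin{proof}
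Unbiasedness follows from (i) and Lemma~\ref{l:point}. By (ii), the partial derivatives of $r_S$ lie in $[0,3]$ on $\tS$ and vanish elsewhere. Together with (i), this gives both conditions.

We next show that
\begin{equation}\label{eq:kl}
\KL(P_0\|P_\theta)\le4(\mathcal I+1)\theta^2\qquad(0\le\theta\le\theta_0).
\end{equation}
The likelihood ratio of the outcomes is $\Lambda=\prod_i(1+\theta h_i\xi_i)\ge1-\theta\|h\|_1\ge1/2$. The likelihood ratio of the feedback is $\bar\Lambda=\E_0[\Lambda\mid F]$. Let $x=\theta^2\|h\|_2^2\le\theta/2$. Distinct monomials in $\xi$ are orthonormal, so
\[
\E_0(\Lambda-1-\theta Y)^2=\prod_i(1+\theta^2h_i^2)-1-x\le e^x-1-x\le x^2\le\theta^2 .
\]
Conditional expectation contracts $L^2$ norms, so $\E_0(\bar\Lambda-1)^2\le2\theta^2\mathcal I+2\theta^2$. The bound of $\KL$ by the $\chi^2$ divergence gives $\KL(P_0\|P_\theta)\le\E_0[(\bar\Lambda-1)^2/\bar\Lambda]$, and \eqref{eq:kl} follows.

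By unbiasedness, a block with parameter $\theta$ has expected reward $n/2+\frac\theta2\sum_{i=1}^n\Pr_\theta\{i\in\tau\}$. Its excess over $n/2$ is continuous in $\theta$ and lies in $[n\theta/14,\,n\theta/2]$. Choose $\theta\le14\Delta/n\le\theta_0/8$ so that this excess equals $\Delta$. Let $\mu$ give parameter $\theta$ to block $1$ and parameter $0$ to the others.

We now use the change of measure of Lai and Robbins~\cite{LR85}. For $j\ge2$, let $\nu$ agree with $\mu$ except that block $j$ has parameter $8\theta$. Since $8/14>1/2$, action $j$ is the unique optimum under $\nu$. By (iii), both environments have $p^*\ge1-\delta$.

Let $T_j$ count the plays of action $j$. By consistency and Markov's inequality,
\[
\Pr\nolimits_\mu\{T_j\ge T/2\}+\Pr\nolimits_\nu\{T_j<T/2\}\le T^{-1+o(1)} .
\]
Fact~\ref{f:bh} and \eqref{eq:kl} give $\liminf_T\E_\mu T_j/\ln T\ge1/(256(\mathcal I+1)\theta^2)$. Summing over $j$,
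\[
\liminf_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\ge\frac{(N-1)\,n^2}{256\cdot14^2\,(\mathcal I+1)\,\Delta}.
\]
Finally, $\sum_iB^2/\Delta^i_{\min}=21^2(N-1)n/\Delta$.
\end{proof}

\subsection{The Three Blocks Are Admissible}

Let $K\ge16$, $n=4\lfloor K/4\rfloor$ and $\bar\delta=\delta_K+10/K$. For block (C) we take
\[
h_0=(8-7\delta)\,n/\delta .
\]

\begin{lemma}\label{l:adm}
Block (A) is $\delta$-admissible if $\delta\ge\bar\delta$. Block (B) is $\delta$-admissible if $4\bar\delta\le\delta\le1$. Block (C) is $\delta$-admissible for every $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Under both \textsc{Plain} and \textsc{Decoy}, every arm is triggered with probability $1/4$, whatever the outcome. Then $\E[R\mid\xi]=n/2+Z/8$, so both rules satisfy (i) and (ii). In block (C), every arm in $[n]$ is likewise triggered with probability $1-3\delta/4$ at every outcome. This gives (i)--(iii) for that block. It remains to study \textsc{Mask}$_k$.

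\emph{Property (i).} For $z\ge2$, we have $\phi(z-1)-\phi(z+1)=2\phi(z+1)/(k+z+2)$. With \eqref{eq:mask}, this gives
\begin{equation}\label{eq:balance}
\phi(z+1)\,\frac{n-z}{2}+k\rho(z)=\phi(z-1)\,\frac{n+z}{2}.
\end{equation}
Let $z=|Z|$, which is even. If $z=0$, each arm is triggered with probability $\phi(1)$. If $z\ge2$, a minority arm is triggered exactly when \textsc{Balance} is used, which has probability $\phi(z+1)$. The left side of \eqref{eq:balance} is the expected number of triggered majority arms, so each of these is triggered with probability $\phi(z-1)$. In all cases,
\begin{equation}\label{eq:phi}
\Pr\{i\in\tau\mid\xi\}=\phi(|Z-\xi_i|).
\end{equation}
This does not depend on $\xi_i$, and it is at least $k/(k+n+2)\ge1/7$.

\emph{Property (ii).} We have $\E[R\mid\xi]=n/2+\frac12\operatorname{sign}(Z)\,k\rho(|Z|)$. For real $z\ge2$, differentiation gives
\[
(k+z+4)^2\rho'(z)=k+4-g(z)-(g(z)-1)\,\frac{k+z+4}{k+z+2}.
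\]
Since $k\ge4$ and $1\le g\le4$, the right side lies in $[0,k+3]$. Thus $0\le k\rho'\le1$. Also $0\le k\rho(2)\le6$ and $\rho(0)=0$. Increasing $Z$ by two therefore increases $\E[R\mid\xi]$ by an amount in $[0,3]$.

\emph{Property (iii).} Here $\theta_0=1/(2n)$. By Fact~\ref{f:sum}(a),
\[
\E_0|Z-\xi_i|\le\E_0|Z|=n\binom{n}{n/2}2^{-n}\le\sqrt{2n/\pi}.
\]
Parameters $0$ and $\theta$ can be coupled so that each sign differs with probability $\theta/2$. Hence $\E_\theta|Z-\xi_i|\le\sqrt{2n/\pi}+1/2$ for $\theta\le\theta_0$. Since $1-\phi(u)\le(u+3)/k$, equation \eqref{eq:phi} shows that each arm is hidden with probability at most $(\sqrt{2n/\pi}+7/2)/k$.

For $k=n/2$, this bound is $\delta_n+7/n$. Using $K\le n+3$, $\delta_K\le0.4$ and $n\ge13K/16$, we get
\[
\delta_n+\frac7n\le\delta_K\Big(1+\frac3{2n}\Big)+\frac7n\le\delta_K+\frac{7.6}{n}\le\bar\delta .
\]
This settles block (A). For $k=n/4$, the bound is at most $2\bar\delta$. Properties (i) and (ii) are preserved by mixtures with fixed weights, and block (B) hides each arm with probability at most $\delta/2+2\bar\delta\le\delta$.
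\end{proof}

\subsection{The Three Blocks Carry Little Information}

\begin{lemma}\label{l:fisher}
Block (A) has $\mathcal I\le6\sqrt n$, block (B) has $\mathcal I\le228/\delta$, and block (C) has $\mathcal I\le55/\delta$.
\end{lemma}

\begin{proof}
All probabilities are taken at $\theta=0$. We use $\E Z^2=n$ and $\E Z^4\le3n^2$. Writing $\mathcal G=\{|Z|\le n/2\}$ and recalling that $n\ge16$, we obtain
\[
\E|Z|^3\le\sqrt3\,n^{3/2},\qquad\Pr(\mathcal G)\ge3/4,\qquad\E[Z^2\,\I\{\mathcal G^c\}]\le12 .
\]
We also use $\rho(z)\le(z+4)/k$.

The \emph{type} of a feedback is the pair $(u,v)$ counting its positive and negative signs. The rules are invariant under permutations of $[n]$, so $\E[Y\mid F]$ depends only on the type. Hence $\mathcal I$ is the sum of $(\E[Y\,\I\{\mathcal E\}])^2/\Pr(\mathcal E)$ over the events $\mathcal E$ of positive probability that specify a type.

The rules are also invariant under reversing all signs, including $\xi_0$. This reversal negates $Y$ and exchanges $(u,v)$ with $(v,u)$. So these two types contribute equally, and types with $u=v$ contribute nothing. In particular, the feedback of \textsc{Balance} and \textsc{None} contributes nothing.

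\emph{Block (A).} Here $Y=Z$, and only \textsc{Show} produces types with $u\ne v$. By Jensen's inequality,
\[
\mathcal I\le\E[Z^2\rho(|Z|)]\le\frac2n\big(\sqrt3\,n^{3/2}+4n\big)\le6\sqrt n .
\]

\emph{Block (B).} Again $Y=Z$. Types with $u+v=n$ and $u\ne v$ occur only on $\mathcal G^c$, so they contribute at most $12$. The only other types with $u\ne v$ are $(n/4,0)$ and $(0,n/4)$. Let $\mathcal E$ be the event that the first occurs. The decoys alone give
\[
\Pr(\mathcal E)\ge\frac\delta2\,\E\Big[\frac{n+Z}{2n}\,\I\{\mathcal G\}\Big]\ge\frac{3\delta}{16}.
\]
Moreover,
\[
\E[Z\,\I\{\mathcal E\}]=\Big(1-\frac\delta2\Big)\E\big[Z\rho(|Z|)\,\I\{Z>0\}\big]+\frac\delta2\cdot\frac{\E[Z^2\,\I\{\mathcal G\}]}{2n}.
\]
This is nonnegative and at most $\frac2n(n+4\sqrt n)+\frac14\le\frac92$. Therefore
\[
\mathcal I\le12+2\cdot\frac{81}{4}\cdot\frac{16}{3\delta}\le\frac{228}{\delta}.
\]

\emph{Block (C).} Now $Y=Z+h_0\xi_0$. On $\mathcal G$, the conditional probability of \textsc{All} is
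\[
1-\delta+\frac\delta8\Big(1-\frac{\xi_0Z}{n}\Big)=\frac{8-7\delta}{8}-\frac{\delta\,\xi_0Z}{8n}.
\]
Averaging over $\xi_0$, we find that on $\mathcal G$,
\[
\E\big[Y\,\I\{\tau=[n]\}\,\big|\,\xi_1,\dots,\xi_n\big]=\frac{8-7\delta}{8}\,Z-\frac{\delta h_0}{8n}\,Z=0 .
\]
On $\mathcal G^c$ the rule ignores $\xi_0$, so a fully revealed outcome has $\E[Y\mid F]=Z$. Fully revealed outcomes thus contribute at most $12$.

For the event $\mathcal E$ that the type is $(n/4,0)$, we have
\[
\Pr(\mathcal E\mid\xi)=\delta\cdot\frac{1+\xi_0Z/n}{2}\cdot\frac{n+Z}{2n}\,\I\{\mathcal G\}.
\]
Hence $\Pr(\mathcal E)=\frac\delta4\Pr(\mathcal G)\ge3\delta/16$, and
\[
0\le\E[Y\,\I\{\mathcal E\}]=\frac\delta4\Big(1+\frac{h_0}{n}\Big)\frac{\E[Z^2\,\I\{\mathcal G\}]}{n}\le2 .
\]
It follows that $\mathcal I\le12+2\cdot4\cdot16/(3\delta)\le55/\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

If $\delta<\bar\delta$, use block (C). If $\delta\ge4\bar\delta$, use block (B). Otherwise use block (A). In this last case $\delta<4\bar\delta\le17/\sqrt K$, so $\mathcal I\le6\sqrt K\le102/\delta$.

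By Lemmas~\ref{l:adm} and~\ref{l:fisher}, the chosen block is $\delta$-admissible and has $\mathcal I+1\le229/\delta$. Since $n\ge K/2$, Lemma~\ref{l:block} gives the claimed bound. Blocks (A) and (B) are local, and for them $n\theta_0/112=1/224$. \qed

\section{Proofs of Theorems~\ref{t:local} and~\ref{t:general}}

\paragraph{Upper bounds.}
The gap $\Delta_{\max}$ is at most the largest value of $R$. So the last term in Theorem~\ref{t:upper} is bounded independently of $\mu$, as Definition~\ref{d:kappa} requires. For $\delta\le1/2$, case (1) of that theorem gives $\kappa(K,\delta)\le C(1+\delta K)$.

For $\delta>1/2$, we use \eqref{eq:wc}, which is Theorem~1 of \cite{WC17} with an exact oracle. Its hypotheses extend from the open cube to $[0,1]^m$, because $r_S(\mu)$ and $p_i^{\mu,S}$ are polynomials in $\mu$. It gives $\kappa(K,\delta)\le576K\le1152\,\delta K$.

This proves the upper bound of Theorem~\ref{t:general}. It also proves that of Theorem~\ref{t:local}(2), where $\delta K\ge10$.

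Now let $\delta\le(1-\eps)\delta_K$. If $41\sqrt\delta\le\eps/2$, case (2) of Theorem~\ref{t:upper} gives $\kloc(K,\delta)\le C\eps^{-2}$. Otherwise $\delta>(\eps/82)^2$. Since $\delta^2K\le8/\pi$, we then have $\delta K\le8/(\pi\delta)\le C\eps^{-2}$, and the general upper bound gives the same conclusion.

\paragraph{Lower bounds.}
An algorithm satisfying \eqref{eq:def} is $\delta$-consistent. Apply Theorem~\ref{t:lower} and let $\Delta\to0$. Then $\sum_iB^2/\Delta^i_{\min}\to\infty$, while the instance and $C_0$ stay fixed. Hence $\kappa(K,\delta)\ge c\,\delta K$ for $K\ge16$. In the same way, $\kloc(K,\delta)\ge c\,\delta K$ whenever $\delta_K+10/K\le\delta\le1$, a condition that itself forces $K\ge16$.

Finally, a block with one arm that is always triggered is $0$-admissible and has $\mathcal I=1$. Lemma~\ref{l:block} therefore gives $\kappa(K,\delta)\ge\kloc(K,\delta)\ge c$ for all $K$ and $\delta$. This supplies the constant lower bounds and covers $K<16$. \qed

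\end{document}
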